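# On Unavoidable Match Tracking Anomalies of the ARTMAP Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartfai showed that, when targets are presented before inputs, certain training sequences lead the ARTMAP network to the *match tracking anomaly* (*MTA*). This article asks how much of the anomaly remains when the training set is presented in the *best* order. We consider the binary, fast learning network with ART$_b$ vigilance $\rho<1$ and choice parameter $\beta$. Inputs are distinct and of equal norm, and targets are of equal norm. The lower bounds also assume that ART$_a$ keeps distinct inputs apart, as it does at vigilance 1.

If $\beta\le\rho/(1-\rho)$, every training set can be ordered, in polynomial time, so that *fewer than half* of its pairs ever raise the anomaly. The constant one half is optimal, already for targets in generalised complement coding. For such targets it is NP-hard to improve on this constant even when an anomaly-free order exists. For ordinary complement coding, the optimal constant lies between one quarter and one half. If $\beta>\rho/(1-\rho)$, there are arbitrarily large complement coded training sets on which, in every order, *all but two* pairs raise the anomaly in every epoch after the first.

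**Keywords:** Match tracking anomaly, ARTMAP, Adaptive resonance theory, Presentation order, Choice parameter, Hardness of approximation.

## 1 Introduction

The ARTMAP network (Carpenter et al., 1991a) clusters inputs in one module, ART$_a$, clusters targets in another, ART$_b$, and links each input category to a target category. It corrects a wrong prediction by searching for an input category that matches better. If the match is already perfect, the search cannot succeed. Bartfai (1995) named this the match tracking anomaly, and proved that it can arise on non-contradictory, complement coded data when the target arrives first. He distinguished a form that is independent of the ART$_b$ choice parameter (*MTA-S*) from one that requires the parameter to exceed a threshold (*MTA-β*).

His proofs construct bad training *sequences*, which leaves open whether there are bad training *sets*. For example, the seven targets in his table 2 cause no anomaly, for $\beta<1/3$, if the four that begin with 1 are presented first. Can a teacher who knows the whole training set always find such an order? If not, how many pairs can the teacher protect?

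The dependence of ART networks on presentation order is well known (Brito da Silva et al., 2019, section 6.1). Ordering heuristics have been proposed to improve generalisation (Dagher et al., 1999) and cluster quality (Brito da Silva and Wunsch, 2018). The analytical results of Georgiopoulos et al. (1994) and Huang et al. (1995) bound the number of epochs needed for learning. Stable weights do not exclude the anomaly, however, because a target may finally select a category other than the one that learned it. We know of no earlier bound on the number of anomalies under the best order.

We show that the worst-case fraction of anomalous pairs under the best order is $1/2$ for $\beta\le\rho/(1-\rho)$, and 1 for larger $\beta$. This holds at every ART$_b$ vigilance $\rho<1$, for targets of equal norm and inputs that ART$_a$ keeps apart. The two values correspond to Bartfai's two forms of the anomaly. The threshold is familiar as a sufficient condition for learning in one epoch (Huang et al., 1995). What is new is its effect on the power of reordering.

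Sections 2 and 3 describe the network and the anomaly. Section 4.1 gives the ordering algorithm, section 4.2 constructs training sets that are bad in every order, and section 4.3 combines the results. Section 5 proves the hardness result. Sections 6 and 7 contain a discussion and conclusions.

## 2 The ARTMAP network

We identify a binary pattern with the set of its 1's. Consider an ART module with vigilance $\rho>0$ and choice parameter $\beta>0$, whose patterns all have norm $M$. Put $r=\lceil\rho M\rceil$. A category with prototype $\mathbf z$ *accepts* a pattern $\mathbf x$ if $|\mathbf x\cap\mathbf z|\ge r$, and *rejects* it otherwise. Its activation is

$$T(\mathbf x,\mathbf z)=\frac{|\mathbf x\cap\mathbf z|}{\beta+|\mathbf z|}.\tag{1}$$

The pattern *selects* the accepting category of highest activation, with ties going to the oldest. Learning replaces the selected prototype by $\mathbf x\cap\mathbf z$. A new category, with prototype $\mathbf x$, is started only if all existing categories reject $\mathbf x$. These are the conventions of Bartfai (1995, sections 2 and 5).

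Every prototype has norm between $r$ and $M$. A category *covers* $\mathbf x$ if $\mathbf z\subseteq\mathbf x$. It then accepts $\mathbf x$, is unchanged by learning $\mathbf x$, and covers $\mathbf x$ at all later times. We call $\beta$ *small* if

$$\beta(M-1-r)<r.\tag{2}$$

**Lemma 1** *Let $\mathbf z,\mathbf z'$ be prototypes, and put $d=|\mathbf z\setminus\mathbf x|$ and $d'=|\mathbf z'\setminus\mathbf x|$. Then $T(\mathbf x,\mathbf z)>T(\mathbf x,\mathbf z')$ in each of the following cases:*

*(a) $d=0<d'$ and $\beta$ is small;*

*(b) $\beta+d<\rho(\beta+d')$;*

*(c) $d=d'=0$ and $|\mathbf z|>|\mathbf z'|$.*

**Proof:** In case (a), $T(\mathbf x,\mathbf z)\ge r/(\beta+r)$ and $T(\mathbf x,\mathbf z')\le(M-1)/(\beta+M)$. The first bound exceeds the second exactly when (2) holds. Cases (b) and (c) follow from

$$1-T(\mathbf x,\mathbf z)=\frac{\beta+d}{\beta+|\mathbf z|},$$

where for (b) we use $\beta+|\mathbf z|\ge\rho(\beta+M)\ge\rho(\beta+|\mathbf z'|)$. □

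The preferences in (a) and (c) are standard (Carpenter et al., 1991b; Huang et al., 1995).

In each ARTMAP trial, the target $\mathbf b$ first selects an ART$_b$ category. The input $\mathbf a$ then selects an ART$_a$ category, at baseline vigilance $\rho_a>0$. If this category is linked to a different ART$_b$ category, match tracking raises the ART$_a$ vigilance just above the current match, and the search continues. When a correctly linked category is found, or a new one is started and linked, both modules learn. From now on, $\rho$, $\beta$, $M$ and $r$ refer to ART$_b$.

In *generalised complement coding* (Bartfai, 1995, section 5), a target is a list of $M$ attribute values, with one bit for each possible value of each attribute. *Ordinary* complement coding is the case of Boolean attributes. In either case, the norm of the intersection of several targets is the number of attributes on which they all agree.

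## 3 The anomaly and displaced pairs

The *MTA* arises when the selected ART$_a$ prototype equals the input but is linked to a category other than the one selected by the target. As in the standard algorithm, no learning takes place in such a trial (Bartfai, 1995, section 6).

A *training set* consists of $N\ge1$ pairs, with distinct inputs of norm $M_a$ and targets of norm $M$. The network starts untrained, and each epoch presents every pair once. The *order* is that of the first epoch; later epochs may be ordered arbitrarily. A pair is *anomalous* if it ever raises the *MTA*.

No anomaly occurs in the first epoch, since an intersection of earlier inputs cannot equal a new input of the same norm. During that epoch ART$_b$ therefore behaves as an isolated module. We say that a pair *joins*, and becomes a *member* of, the ART$_b$ category that learns its target in the first epoch. The pair is *displaced* if, with the weights reached at the end of that epoch, its target selects a different category.

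The inputs are *separated* if $|\mathbf a\cap\mathbf a'|<\rho_aM_a$ for any two of them. This holds whenever $\rho_a=1$. It holds for every $\rho_a$ if the inputs are pairwise disjoint.

**Lemma 2** *(a) If the inputs are separated, the anomalous pairs are exactly the displaced pairs, and each raises the MTA in every epoch after the first.*

*(b) If $\beta$ is small, every anomalous pair is displaced, whatever the ART$_a$ parameters.*

**Proof:** (a) After the first epoch, each input is accepted only by its own ART$_a$ category. This category matches it perfectly and is linked to the category its pair joined. A displaced pair therefore raises the *MTA*, which changes no weights. Any other pair confirms its link and changes no weights either. The same situation thus recurs in every later trial.

(b) After the first epoch every target is covered, so by lemma 1(a) ART$_b$ never changes again. A pair that is not displaced therefore selects the same ART$_b$ category in all its trials. An ART$_a$ category whose prototype equals this pair's input can only have been started in one of those trials, so its link is correct. □

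It remains to count displaced pairs, which depends on the targets alone. We apply the words "accept", "reject" and "cover" to pairs as well as to their targets.

## 4 Conditions for avoiding the anomaly by reordering

### 4.1 Conditions under which half of the pairs can *always* be protected

**Theorem 1** *If $\beta$ is small, every training set has an order with at most $(N-1)/2$ anomalous pairs, whatever the ART$_a$ parameters. Such an order can be found in polynomial time.*

A pair can be safe for two reasons: it is presented after the prototypes have stopped changing, or only one prototype covers it. We balance these two reasons by a local search. Its ingredients, first-fit insertion and the counting of privately covered elements, are familiar from packing and covering problems. Qu et al. (2025) also delete categories and reassign their patterns, as a clustering heuristic with a different deletion rule.

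**Proof:** A *plan* is a sequence $E_1,\dots,E_k$ of disjoint non-empty sets of pairs, called *blocks*. Writing $\mathbf z_j$ for the intersection of the targets in $E_j$, we require that

- $|\mathbf z_j|\ge r$ for all $j$, and
- $\mathbf z_i$ rejects every member of $E_j$ whenever $i<j$.

The *cost* of the plan is $\sum_j|E_j|$. The plan is *complete* if every pair of the training set is covered by some $\mathbf z_j$.

*Completing a plan.* Take an uncovered pair; it belongs to no block. Add it to the first block whose prototype accepts it, or to a new last block if there is none. Prototypes only shrink, so previous rejections and coverings remain valid. The result is a plan in which the chosen pair is also covered. Hence a plan with $u$ uncovered pairs can be completed at an extra cost of at most $u$.

*Improving a plan.* In a complete plan, let $U_j$ be the set of pairs covered by $\mathbf z_j$ and by no other prototype. Deleting $E_j$ leaves a plan whose uncovered pairs are exactly those of $U_j$. If $|U_j|<|E_j|$, deleting $E_j$ and completing again therefore lowers the cost.

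Start by completing the empty plan, and improve it as long as possible. The cost is at most $N$, so there are at most $N$ improvements, each taking polynomial time. At the end, $|E_j|\le|U_j|$ for all $j$. Put $E=\bigcup_j E_j$ and $U=\bigcup_j U_j$. Since the $U_j$ are disjoint,

$$|E|\le|U|.\tag{3}$$

*The order.* Present $E_1,\dots,E_k$ in turn, followed by all remaining pairs. Every member of $E_j$ is rejected by the first $j-1$ categories. Its first member therefore starts category $j$, and the others join that category because $|\mathbf z_j|\ge r$. The prototypes are then $\mathbf z_1,\dots,\mathbf z_k$. By lemma 1(a), the remaining pairs select covering categories and change nothing.

Let $D$ be the set of displaced pairs. The pairs outside $E$ were presented to the final prototypes, so $D\subseteq E$. By lemma 1(a) and (c), the members of the first block with a prototype of maximal norm are not displaced. Hence $|D|\le|E|-1$. A pair in $U$ selects its only covering category, which is the one it joined. Hence $|D|\le N-|U|$. Adding these inequalities and using (3) gives $2|D|\le N-1$. Lemma 2(b) completes the proof. □

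### 4.2 Conditions under which the anomaly arises in *every* order

In *MTA-S* the target is captured by a category that covers it, and in *MTA-β* by one that does not. The following two theorems concern these two forms respectively. In both, the targets may be paired with any separated inputs.

**Theorem 2** *Let $0<\rho<1$ and $\beta>0$.*

*(a) For every $m\ge2$, there are $N=m(m+1)$ targets in generalised complement coding for which every order has at least $N/2-m$ anomalous pairs.*

*(b) For every $h\ge1$, there are $N=4h+4$ targets in ordinary complement coding for which every order has at least $N/4-1$ anomalous pairs.*

**Theorem 3** *Let $N=M-r+2$.*

*(a) If $\beta(M-1-r)>r$, there are $N$ targets of norm $M$ for which every order has $N-1$ anomalous pairs.*

*(b) If $r\ge2$ and $\beta(M-3-r)>r$, there are $N$ targets of norm $M$ in ordinary complement coding for which every order has $N-2$ anomalous pairs.*

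By lemma 2(a), it suffices to prove these statements for displaced pairs.

Two of the constructions use the following padding step. Suppose $W$ attributes have been defined, and $1\le k\le\lceil\rho W\rceil$ is an integer. We can add $c$ attributes on which all targets agree so that

$$r=c+k,\qquad 0\le c<\rho W/(1-\rho).\tag{4}$$

Indeed, $r-c=\lceil\rho W-(1-\rho)c\rceil$ starts at $\lceil\rho W\rceil$, falls by at most 1 when $c$ grows by 1, and is non-positive once $c\ge\rho W/(1-\rho)$.

#### 4.2.1 Targets with prescribed preferences

Let $X$ be a finite set, and let $\mathcal F$ be a family of $f$ subsets of $X$ whose union is $X$. Give each $Y\in\mathcal F$ a positive integer *level* $\ell(Y)$. A set is *admissible* if it is contained in a member of $\mathcal F$. For non-empty admissible $S$ and $x\in X$, define

$$s(S)=\max\{\ell(Y):S\subseteq Y\in\mathcal F\},\qquad e(x,S)=\max\{\ell(Y):S\subseteq Y\in\mathcal F,\ x\notin Y\},$$

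where an empty maximum is 0. We identify a category with its current set of members.

**Lemma 3** *For $0<\rho<1$ and $\beta>0$, the elements of $X$ can be represented by targets in generalised complement coding with the following properties.*

*(a) A category $S$ accepts $x\notin S$ exactly when $S\cup\{x\}$ is admissible.*

*(b) If $|S|\ge2$ and $e(x,S)<e(x,S')$, then $x$ activates $S$ more than $S'$.*

*(c) If $|S|,|S'|\ge2$, $e(x,S)=e(x,S')=0$ and $s(S)>s(S')$, then both categories cover $x$, and $x$ activates $S$ more than $S'$.*

**Proof:** Let $\Lambda=\lfloor(f+\beta)/\rho\rfloor+1$. For each $Y\in\mathcal F$, introduce $\Lambda^{\ell(Y)}$ attributes on which the members of $Y$ share one value and every other element has a value of its own. Use (4) to make $r=c+1$.

For $|S|\ge2$, the intersection of the targets in $S$ has norm

$$c+\sum_{Y\supseteq S}\Lambda^{\ell(Y)}.\tag{5}$$

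Applying this to $S\cup\{x\}$ proves (a).

The number of bits in the prototype of $S$ that $x$ lacks is at least

$$\sum_{Y\supseteq S,\ x\notin Y}\Lambda^{\ell(Y)},\tag{6}$$

with equality if $|S|\ge2$. In case (b), write $e=e(x,S)$. In the notation of lemma 1, $d\le f\Lambda^e$ and $d'\ge\Lambda^{e+1}$. Thus $\rho d'>(f+\beta)\Lambda^e\ge d+\beta$, and lemma 1(b) applies.

In case (c), both categories cover $x$ by (6). By (5) and $\Lambda>f$, the prototype of $S$ has the larger norm, so lemma 1(c) applies. □

#### 4.2.2 Proof of theorem 2(a)

The construction includes extra elements, called keys, which will be needed in section 5. For theorem 2(a) there are no keys.

Fix integers $m\ge2$ and $h,q\ge1$. Take $q$ disjoint *panels*, each consisting of $m$ disjoint *groups* of $mh+1$ *points*. A subset of a panel is *thin* if it has at most $h$ points in each group. It is *thick* if it contains one whole group and at most $h$ points of each other group.

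Let $K$ be a set of *keys*, with a family of subsets called *bundles*, and let $L$ be a positive integer. Each bundle has between 2 and $L$ keys, and no bundle contains another. A set of keys is *free* if it has at most $L$ elements and contains no bundle. In particular, the empty set, single keys and proper subsets of bundles are free.

Let $X$ consist of all points and keys, and apply lemma 3 to the following family.

| Type | Set | Level |
|---|---|---|
| 1 | a free set together with a thin set (possibly empty) | $m+1$ |
| 2 | a free set together with a thick set meeting $g$ groups | $m+1-g$ |
| 3 | a bundle together with one whole group | $1$ |

Fix any order. By lemma 3(a) every category is admissible, so its points lie in a single panel. Call a category *special* if its first member is a key, or if it contains a bundle at the end of the first epoch. Call a panel *clean* if none of its points joins a special category.

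**Lemma 4** *Every clean panel has at least $hm(m-1)/2$ displaced points.*

**Proof:** Consider only the categories joined by points of this panel. Each is started by such a point, and its keys form a free set at all times. It therefore accepts a new point of the panel exactly when the enlarged set has more than $h$ points in at most one group.

Say that a category *owns* a group if it has more than $h$ points of that group. There are two possibilities for a category $S$.

- If $S$ owns no group, it is a set of type 1. It accepts every new point $x$ of the panel, and $e(x,S)=m+1$.
- If $S$ owns $G$, then $|S|\ge2$. Every member of $\mathcal F$ containing $S$ has type 2 or 3 and contains $G$, and $S\cup G$ is itself of type 2. Thus $e(x,S)=0$ for $x\in S\cup G$, and $1\le e(x,S)\le m$ for all other $x$. If $S$ meets $g$ groups, then $s(S)=m+1-g$.

Three facts follow.

1. *At any time there is at most one non-owner.* While one exists, no point of the panel can start a category.
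2. *A point joins a non-owner only if all current owners reject it.* This follows from lemma 3(b).
3. *Once a group has an owner, all its later points join that owner.* Inductively, this is the only owner of the group. It accepts such a point with $e=0$, while the other categories of the panel have $e\ge1$, so lemma 3(b) applies.

Every group eventually has an owner. Otherwise its $mh+1$ points would be shared among at most $m-1$ owners and one non-owner, each holding at most $h$ of them.

Number the groups $G_1,\dots,G_m$ in the order in which they acquire their owners $S_1,\dots,S_m$, and let $i<j$. The point that made $S_j$ an owner was rejected by $S_i$, by fact 2. Hence $S_i$ contains exactly $h$ points of $G_j$. By fact 1, $S_j$ was started after $S_i$ became an owner. By fact 3, $S_j$ therefore contains no point of $G_i$.

At the end of the epoch, $S_j$ thus meets exactly the groups $G_j,\dots,G_m$, and $s(S_j)=j$. By lemma 3(c), the $h$ points of $S_i\cap G_j$ are covered by $S_j$ and activate it more than $S_i$. They are displaced. Summing over $i<j$ proves the lemma. □

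Now take $K=\emptyset$ and $h=q=1$. No category is special, so at least $m(m-1)/2=N/2-m$ points are displaced. This proves theorem 2(a). □

Table 1 shows the outcome for $m=3$.

| Category | Points of $G_1$ | Points of $G_2$ | Points of $G_3$ | $s$ |
|---|---|---|---|---|
| $S_1$ | 4 | **1** | **1** | 1 |
| $S_2$ | 0 | 3 | **1** | 2 |
| $S_3$ | 0 | 0 | 2 | 3 |

Table 1: Category membership for $m=3$, $h=1$. Every order produces this table, up to renaming the groups. Bold entries are displaced.

#### 4.2.3 Proof of theorem 2(b)

Take two groups $G,G'$ of $2h+2$ targets each. Put $C=\binom{2h+2}{h+1}$, and choose an integer $p>(\beta+2C)/\rho$. Use the following Boolean attributes:

- for each group and each $(h+1)$-subset $H$ of it, one attribute that is 1 on $H$ and on the whole other group, and 0 elsewhere;
- $p$ attributes that are 1 on $G$ and 0 on $G'$;
- $c$ constant attributes, chosen by (4) so that $r=c+3$.

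A set within one group agrees on at least $c+p\ge r$ attributes. A set with $i\ge1$ targets of $G$ and $j\ge1$ targets of $G'$ agrees on $c+\gamma(i)+\gamma(j)$ attributes. Here $\gamma(i)$ counts the $(h+1)$-subsets of a group that contain a given $i$-subset. We have $\gamma(i)\ge\gamma(h)=h+2\ge3$ for $i\le h$, and $\gamma(i)\le1$ for $i>h$. A set therefore fails the vigilance test exactly when it has more than $h$ targets from both groups.

In any order, category 1 grows until it first rejects a target. By symmetry, suppose this target is in $G'$. Category 1 then has more than $h$ members from $G$ and exactly $h$ from $G'$, and the rejected target starts category 2.

Inductively, category 2 stays inside $G'$. Later targets from $G'$ are rejected by category 1 and join category 2. A later target from $G$ is accepted by category 1. It lacks at most $2C$ bits of that prototype and at least $p$ bits of the other, so it joins category 1 by lemma 1(b).

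At the end, the first prototype has norm $c+h+2$, and category 2 has $h+2$ members. Every attribute that varies on $G'$ splits it into two halves of size $h+1$, and so also varies on category 2. Thus category 2 covers all of $G'$, and its prototype has norm $c+p+C>c+h+2$. By lemma 1(c), the $h$ targets of $G'$ in category 1 are displaced. □

#### 4.2.4 Proof of theorem 3

(a) Use $M+1$ bits, and let target $i$ lack only bit $i$, for $1\le i\le N$. Any $k$ targets have an intersection of norm $M+1-k$. In any order, the first $N-1$ targets therefore form a category of norm $r$. This category rejects the last target, which starts a second category.

Each earlier target shares $M-1\ge r$ bits with the second prototype. It is displaced, because the hypothesis is equivalent to

$$\frac{M-1}{\beta+M}>\frac r{\beta+r}.$$

(b) Complement code $N\le M$ distinct unit vectors of length $M$. Any $k\ge2$ of them agree on $M-k$ attributes. The hypothesis gives $N-2\ge4$, so the first $N-2$ targets form a category of norm $r$. It rejects the last two targets, which form a category of norm $M-2$.

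Each earlier target shares $M-3\ge r$ bits with the second prototype. It is displaced, because the hypothesis is equivalent to

$$\frac{M-3}{\beta+M-2}>\frac r{\beta+r}.$$

In both cases the members of category 2 are rejected by category 1, and so are not displaced. □

Table 2 traces an instance of (b).

| Step | Target | Prototype 1 | Prototype 2 | Selected |
|---|---|---|---|---|
| 1 | 100000 | 100000 | unused | 1 |
| 2 | 010000 | xx0000 | unused | 1 |
| 3 | 001000 | xxx000 | unused | 1 |
| 4 | 000100 | xxxx00 | unused | 1 |
| 5 | 000010 | xxxx00 | 000010 | 2 |
| 6 | 000001 | xxxx00 | 0000xx | 2 |
| 7 | 100000 | xxxx00 | 0000xx | 2 (*MTA*) |

Table 2: An unavoidable *MTA-β* with $M=6$, $\rho=0.3$ and $\beta=3$. Complements are omitted, and "x" marks an attribute absent from the prototype. In step 7 the activations are $2/5$ and $3/7$.

### 4.3 ART$_b$ parameters and the unavoidable fraction

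Let $\varphi(\rho,\beta)$ be the supremum, over all training sets with separated inputs, of the fraction of pairs that are anomalous under the best order. Bartfai's theorem 3 gives $\varphi(1,\beta)=0$. We can now determine all other values.

**Theorem 4** *For $0<\rho<1$ and $\beta>0$,*

$$\varphi(\rho,\beta)=\begin{cases}1/2&\text{if }\beta\le\rho/(1-\rho),\\[2pt]1&\text{if }\beta>\rho/(1-\rho).\end{cases}$$

**Proof:** In the first case, $\beta(M-1-r)<\beta(1-\rho)M\le r$ for every $M$. Theorem 1 gives $\varphi\le1/2$, and theorem 2(a) with $m\to\infty$ gives equality. In the second case, theorem 3(b) applies for all large $M$, and $(N-2)/N\to1$. □

## 5 The complexity of finding a good order

Theorem 1 is optimal in the worst case, but one might hope to do better on training sets that have a good order. The next theorem shows that no efficient method has a better constant on these sets, unless P = NP.

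**Theorem 5** *Fix rational $0<\rho<1$, $\beta>0$ and $0<\varepsilon<1/2$. For training sets with separated inputs and targets in generalised complement coding, it is NP-hard to distinguish between the following cases:*

*(i) some order has no anomalous pair;*

*(ii) every order has more than $(1/2-\varepsilon)N$ anomalous pairs.*

We use the following consequence of the PCP theorem, due to Alon et al. (1995). For every $0<\delta<1$ there is a $\Delta$ such that, given a graph of maximum degree at most $\Delta$ and a positive integer $t$, it is NP-hard to distinguish $\alpha\ge t$ from $\alpha\le\delta t$. Here $\alpha$ is the size of a largest independent set.

**Proof:** Choose $m$ with $(m-6)/(2m+4)>1/2-\varepsilon$, and take $\delta=1/m^2$. Replace the graph by $m^2$ disjoint copies and multiply $t$ by $m^2$, so that $m^2$ divides $t$. We may assume that there are at most $(\Delta+1)t$ vertices, since otherwise a greedy choice shows that $\alpha\ge t$.

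Use the construction of section 4.2.2, with pairwise disjoint inputs and

$$q=t/m,\qquad h=(\Delta+1)(\Delta+2),\qquad L=hm^2.$$

There is one key for each edge and there are two for each vertex. The bundle of a vertex consists of its two keys and the keys of its incident edges. Then $|K|\le ht$, and the largest number of pairwise disjoint bundles is $\alpha$. There are $t$ groups, and

$$N=t(mh+1)+|K|\le th(m+2).\tag{7}$$

Since $m$, $h$ and $L$ are constants, $\mathcal F$ has polynomial size and bounded levels. By (4), the targets of lemma 3 can be written down in polynomial time.

*Case 1: $\alpha\ge t$.* Assign disjoint bundles to the $t$ groups. Present each bundle together with its group, one such set after another, and present the remaining keys last. Each of these $t$ sets is a maximal admissible set. It therefore forms one category, which rejects every later element. The remaining keys form categories that are free sets or bundles.

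For every final category $S$ and every $x\notin S$, we have $e(x,S)\ge1$. If $S\in\mathcal F$, take $Y=S$. Otherwise $S$ is a bundle, and we take its union with a group not containing $x$.

By lemma 3(b), every member of a category with at least two members therefore selects its own category. A sole member gives its own category the activation $M/(\beta+M)$. No other category attains this, because by (6) none covers it. Thus no pair is displaced.

*Case 2: $\alpha\le t/m^2$.* Fix any order. We count the special categories. At most $\alpha$ categories contain a bundle, since categories have disjoint sets of members.

Let $R_1,\dots,R_k$ be the final member sets of the categories started by keys, in order of creation, and let $y_1,\dots,y_k$ be their first members. For $j<k$, the key $y_{j+1}$ was rejected by a subset of $R_j$. Hence $R_j\cup\{y_{j+1}\}$ is not admissible. Its points lie in a thin or thick set, so its keys do not form a free set. Therefore either $R_j$ has at least $L$ keys, or $R_j\cup\{y_{j+1}\}$ contains a bundle.

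The first alternative occurs at most $|K|/L$ times. The sets $R_j\cup\{y_{j+1}\}$ with $j$ of a given parity are disjoint, so the second occurs at most $2\alpha$ times. The number of special categories is thus at most

$$3\alpha+|K|/L+1\le5t/m^2=5q/m.$$

Each meets at most one panel, so at least $q(1-5/m)$ panels are clean. By lemma 4, the number of displaced pairs is at least

$$q\left(1-\frac5m\right)\frac{hm(m-1)}2\ge\frac{th(m-6)}2.$$

By (7), this exceeds $(1/2-\varepsilon)N$. In both cases lemma 2(a) gives the same statement for anomalous pairs. □

The displaced pairs of a given order can be counted by simulation. Deciding whether such a training set has an anomaly-free order is therefore NP-complete. Likewise, unless P = NP, no polynomial-time algorithm achieves at most $(1/2-\varepsilon)N$ anomalous pairs on all sets that have an anomaly-free order.

## 6 Discussion

Bartfai recommended $\beta<1/(M-2)$ on the basis of one family of training sequences. For $M\ge3$, this is condition (2) at $r=1$, and it implies (2) for every $r$. Theorems 1 and 3(a) show exactly what the recommendation secures. Below this limit, a majority of the pairs can be protected at every vigilance. Above it, at $r=1$, there is a set of $M+1$ pairs of which only one can be protected.

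The targets in all our constructions are distinct. With $\rho_a=1$ they can serve as their own inputs, so the lower bounds also hold for the auto-associative networks used in Bartfai's experiments.

Those experiments repaired each anomaly by replacing the offending ART$_a$ category. For small $\beta$ and separated inputs, each displaced pair needs exactly one repair, since ART$_b$ is constant after the first epoch. Theorems 1 and 2 then also bound the number of repairs under the best order. For larger $\beta$, learning in a repaired trial can change ART$_b$, and our counts refer to the standard algorithm.

Two limitations remain. First, the constructions for theorems 2 and 5 use many attributes, and they say nothing about typical data. Second, the lower bound of one half uses attributes with many values. For Boolean attributes and $\beta\le\rho/(1-\rho)$, we have shown only that the worst-case fraction lies between $1/4$ and $1/2$, and we have not proved hardness.

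## 7 Conclusion

When targets arrive first and ART$_a$ separates the inputs, the match tracking anomaly can be forced by the training set itself, at every ART$_b$ vigilance below 1 and every choice parameter. If $\beta\le\rho/(1-\rho)$, an efficient reordering protects more than half of the pairs, and no larger constant fraction can be guaranteed for targets of equal norm. If $\beta>\rho/(1-\rho)$, no positive fraction can be guaranteed. Reordering the data therefore cannot in general replace presenting the input first or repairing the network.
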